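# ESCAPING MIND CONTROL OVER WEAKLY-CONNECTED NETWORKS: AN ALGORITHM AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study social learning in a strongly connected sub-network that is fed by senders who never hear from it. Under log-belief diffusion, the senders dictate the limiting beliefs of the receiving agents, an effect known as *mind control*. We ask whether any algorithm can avoid this when the agents do not know which of their links come from senders. First, we add short random probes to the diffusion algorithm. The beliefs then collapse as they would in the isolated sub-network, and at the same rate, for any number of non-listening senders and whatever they transmit. Second, we bound from below the escape time of *every* algorithm with $B$-bit messages, assuming independent data and no shared secret. Suppose that the senders can multiply each in-degree by $\Delta\ge2$. On a directed ring of $N$ agents, only one of which is informed, learning takes at least $\Delta^{\lfloor N/2\rfloor}/(45B)$ rounds. This exponent is asymptotically within a factor of two of optimal. On any fixed bidirectional network that can identify the truth, and in which some agent cannot do so alone, the optimal time is of order exactly $\Delta/B$, provided that $B\le\Delta/\log_2\Delta$.

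***Index Terms*—** Social learning, weakly-connected networks, mind control, Byzantine agents, communication lower bounds.

## 1. INTRODUCTION

In social learning, agents select a hypothesis by combining their private observations with the opinions of their neighbors. The most studied non-Bayesian rules average either the beliefs [1, 2] or their logarithms [3, 4]. Over strongly connected networks, both kinds of rule lead all agents to the truth under standard identifiability conditions.

The picture changes over *weakly-connected* networks, where sending agents talk to receiving agents without listening to them. Salami, Ying and Sayed [5] showed that, under linear averaging, the senders impose their hypotheses on receivers that cannot tell those hypotheses from their own truth. Matta, Santos and Sayed [6] showed that, under log-belief averaging, the data of the receivers have no weight in the limit, however informative they are (see also [7]). They also observed that competing senders can drive a receiver to a hypothesis that none of them promotes, and they read this as a way of fighting mind control. Even then, the outcome is fixed by the senders alone.

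These results concern particular rules. They leave open whether mind control is a defect of the rules or a consequence of the topology.

The literature on resilient learning does not settle this question. The Byzantine-resilient rules of [8, 9] tolerate omniscient adversaries, but they need a bound on the number of adversaries and matching redundancy in the graph and in the data. The analysis of authenticated protocols in [10] also bounds the number of faults. Trust-based methods [11, 12] tolerate a malicious majority, but they need side observations about which neighbors are legitimate. A weak graph offers none of these resources: almost all the neighbors of a receiver may be senders, and the relevant evidence may be held by a single agent.

This work answers the question in two parts. In the long run, mind control can be avoided, because the failure to listen exposes the senders. Theorem 1 gives a randomized algorithm, needing no knowledge of the graph, under which the senders of any strongly connected receiving sub-network have zero weight in the limit.

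Over finite horizons, mind control is a consequence of the topology. Theorem 2, our main contribution, applies to all algorithms with finite messages and private randomness. It shows that the decision of an agent who depends on the data of others can be kept nearly independent of the truth, on some networks for an exponentially long time. Theorem 3 determines this time up to a constant for bidirectional networks, in the range of $B$ stated above. For directed rings it determines the exponent up to a factor of about two, a gap that we have not closed.

Several of our tools have a history. The probes are a form of challenge and response [13], and secret keys sent along feedback paths have been used for secure and reliable transmission over known directed graphs [14, 15]. The attack uses replicas of honest agents, as in [16, 17]. Its analysis combines a direct-sum inequality for information [18] with a step similar to the "two weak make one strong" principle of [19].

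## 2. MAIN RESULTS

The receiving sub-network is a strongly connected component $\mathcal C$ of a finite directed graph, with $N\ge2$ agents. A link into an agent of $\mathcal C$ is a *peer link* if it starts in $\mathcal C$, and an *external link* otherwise. Agent $k$ has $d_k$ incoming links, not counting its self-loop. It sees them as numbered ports, and it is not told which ones are external.

In round $i=1,2,\ldots$, each agent $k\in\mathcal C$ observes $\boldsymbol\xi_{k,i}$, broadcasts a message, and then receives the round-$i$ messages on its ports. The data are i.i.d. over time, with marginals $f_k$. Agent $k$ has likelihoods $L_k(\cdot|\theta)$, for $\theta$ in a finite set $\Theta$, with the same support as $f_k$. As in [6], we set

$$D_k(\theta)\triangleq\mathbb E\left[\ln\frac{f_k(\boldsymbol\xi_{k,i})}{L_k(\boldsymbol\xi_{k,i}|\theta)}\right],\tag{1}$$

and we assume that the logarithm is integrable. The agents also have private random coins, independent of each other and of the data.

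No path leads from $\mathcal C$ to the origin of an external link. The following consequence is all that we assume about the senders.

**Assumption 1 (Senders do not listen)** *The collection of all messages on the external links is independent of the coins of the agents in $\mathcal C$.*

The senders may therefore collude, ignore the algorithm, and transmit different messages on different links. They may know the graph, the truth, and all the data.

### 2.1. Escaping mind control

Let $a_{\ell k}>0$ be the weight that agent $k$ assigns to its neighbor $\ell$, with $a_{kk}>0$. Starting from positive beliefs, the agents run

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\tag{2}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\exp\left\{\frac{\sum_{\ell\in\mathcal T_{k,i}}a_{\ell k}\ln\boldsymbol\psi_{\ell,i}(\theta)}{\sum_{\ell\in\mathcal T_{k,i}}a_{\ell k}}\right\},\tag{3}$$

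where $\mathcal T_{k,i}$ contains $k$ and the neighbors whose links are currently *accepted*. A received belief that is not a positive probability vector is replaced by the uniform one. Accepting all links gives the algorithm of [6].

We accept links by means of an *echo test*, with integer parameters $m\ge1$ and $b\ge0$. Epoch $r=0,1,\ldots$ consists of the rounds $2^r\le i<2^{r+1}$. Let

$$J_r\triangleq r+\lceil\log_2m\rceil,\qquad S_r\triangleq m(J_r+1)2^r,\qquad b_r\triangleq b+r+1+\lceil\log_2S_r\rceil.\tag{4}$$

At the start of epoch $r$, each agent draws a uniform $b_r$-bit *key*. In each round it broadcasts, along with its belief, a table of $b_r$-bit entries with rows $0,\ldots,J_r$ and $m$ columns:

- Every entry of row $0$ is its own key.
- For $j\ge1$, entry $(j,u)$ is a copy of entry $(j-1,u)$ of the table received in the previous round on a uniformly random port. The port is drawn afresh for each entry.

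In the first round of an epoch, the rows $j\ge1$ are zero. Missing or malformed entries are read as zero.

An agent accepts a link throughout epoch $r+1$ if, and only if, its own key arrived on that link during epoch $r$. No link is accepted in epoch $0$. For fixed $m$ and $b$, the table of round $i$ has $O(\log^2 i)$ bits.

We need two network descriptors. The first measures how hard it is for a key to return:

$$R\triangleq\max_{\text{peer links }\ell\to k}\ \ \min_{k=v_0\to\cdots\to v_n=\ell}\ \prod_{j=1}^n\max\{2,d_{v_j}\},\tag{5}$$

where the minimum is over paths in $\mathcal C$. For the second, let $\bar A$ be the matrix $[a_{\ell k}]_{\ell,k\in\mathcal C}$ with its columns rescaled to add up to one. It is primitive, and we denote by $p$ its Perron vector, normalized to have unit sum. Define

$$\boxed{\bar{\mathscr D}(\theta)\triangleq\sum_{\ell\in\mathcal C}p_\ell D_\ell(\theta)}\tag{6}$$

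The corresponding average in [6] involves only sending agents, whereas (6) involves only receiving agents.

**Lemma 1 (Echo test)** *Under Assumption 1, almost surely the accepted links are exactly the peer links from some finite time on. Moreover, suppose that there are $E$ peer links and $F$ external links, and that $2^b\ge2F/\delta$ with $\delta\in(0,1)$. With probability at least $1-\delta$, no external link is ever accepted, and all peer links are accepted in all rounds*

$$i\ge4\left(\log_2R+\frac Rm\ln\frac{4E}\delta\right).\tag{7}$$

*Proof.* An external link carries $S_r$ entries during epoch $r$, and they are independent of the key of the recipient. One of them equals the key with probability at most $S_r2^{-b_r}\le2^{-b-r-1}$. The sum of these bounds over all epochs and external links is $F2^{-b}$, which is at most $\delta/2$ under the stated condition.

Let $\eta=\ln(4E/\delta)>1$ and $\tau=\log_2R+R\eta/m$. Let $r_0$ be the least integer with $2^{r_0}\ge\tau$. Fix a peer link $\ell\to k$ and a minimizing path in (5), so that $2^n\le R$. For $r\ge r_0$ we have $m2^r\ge R$, and hence $J_r\ge n$.

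Take a column $u$ and a round $i$ such that $i$ and $i+n$ both lie in epoch $r$. Suppose that, for each $j=1,\ldots,n$, agent $v_j$ selects the port from $v_{j-1}$ for entry $(j,u)$ in round $i+j$. Then the key of $k$ comes back on the link $\ell\to k$. This event has probability at least $1/R$.

The $m(2^r-n)$ such events involve disjoint sets of random choices, so they are independent. Since $2^r-n\ge2^{r-r_0}(2^{r_0}-n)$, they all fail with probability at most

$$\exp\{-m(2^r-n)/R\}\le\exp\{-2^{r-r_0}\eta\}.\tag{8}$$

The sum of (8) over $r\ge r_0$ and over the peer links is at most $2Ee^{-\eta}=\delta/2$. Epoch $r_0+1$ starts before time $4\tau$, which proves the second claim. Both series of failure probabilities converge for every $b$, so the first claim follows from the Borel–Cantelli lemma. $\square$

**Theorem 1 (Belief collapse without mind control)** *Under Assumption 1, for any $m$ and $b$, all $k\in\mathcal C$ and all $\theta,\theta'\in\Theta$:*

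$$\boxed{\lim_{i\to\infty}\frac1i\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}\overset{\text{a.s.}}=\bar{\mathscr D}(\theta')-\bar{\mathscr D}(\theta)}\tag{9}$$

*In particular, if $\bar{\mathscr D}$ has a unique minimizer, all beliefs in $\mathcal C$ collapse onto it exponentially fast.*

*Proof.* Let $\boldsymbol\lambda_i$ collect the log-belief ratios of the agents in $\mathcal C$, and let $\boldsymbol x_i$ collect their log-likelihood ratios. By Lemma 1, there is an almost surely finite $T$ such that $\boldsymbol\lambda_i=\bar A^\top(\boldsymbol\lambda_{i-1}+\boldsymbol x_i)$ for $i>T$. The vector $\boldsymbol\lambda_T$ is finite, and $(\bar A^\top)^n$ converges geometrically to $\mathbb 1p^\top$. Therefore, on each such sample path,

$$\boldsymbol\lambda_i=\mathbb 1\sum_{j=T+1}^ip^\top\boldsymbol x_j+O\Big(1+\max_{j\le i}\|\boldsymbol x_j\|\Big).\tag{10}$$

The $\boldsymbol x_j$ are i.i.d. and integrable, so the last term is almost surely $o(i)$. The strong law of large numbers gives (9). Taking $\theta$ to be the minimizer gives the last claim. $\square$

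Thus, if the data follow a hypothesis $\theta^\circ$, and each alternative is distinguished from it by some agent of $\mathcal C$, every agent learns $\theta^\circ$.

For data independent across agents, neither this identifiability condition nor Assumption 1 can be dropped, whatever the algorithm. If no agent of $\mathcal C$ distinguishes $\theta$ from $\theta'$, constant external messages make the two cases look the same. If an agent $w$ does not distinguish them and the senders can hear $w$, they can connect to $w$ a replica of $\mathcal C\setminus\{w\}$ whose data follow the other hypothesis. Exchanging the roles of the replica and the original then changes the truth without changing what $w$ sees.

We remark that the advice of truthful senders need not be wasted. The agents can also compute the beliefs $\boldsymbol\mu^{\rm all}_{k,i}$ of [6], using all links, and act on

$$\hat{\boldsymbol\mu}_{k,i}(\theta)\propto\boldsymbol\mu_{k,i}(\theta)\max\{\boldsymbol\mu^{\rm all}_{k,i}(\theta),e^{-\sqrt i}\}.\tag{11}$$

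The extra factor is subexponential, so (9) still holds. Suppose that the minimizers of $\bar{\mathscr D}$ have identical likelihoods throughout $\mathcal C$. By (10), their mutual log-ratios under $\boldsymbol\mu_{k,i}$ stay bounded. If $\boldsymbol\mu^{\rm all}_{k,i}$ collapses onto one of them, then so does $\hat{\boldsymbol\mu}_{k,i}$.

### 2.2. A lower bound for all algorithms

The quantity $R$ can be exponential in $N$, even when each agent has two ports. We now show that an exponential delay cannot be avoided in general.

A *$B$-bit algorithm* assigns to each agent a randomized program that, in every round, broadcasts a string in $\{0,1\}^B$ and outputs a decision $\hat{\boldsymbol\theta}_{k,i}\in\Theta$. Memory and computation are unlimited. The programs may differ across agents, and they may depend on the graph of $\mathcal C$, on all the likelihoods, and on the horizon. They do not know the assignment of links to ports.

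A *cyclic layering* is a partition of $\mathcal C$ into nonempty layers $\mathcal V_1,\ldots,\mathcal V_n$, with $n\ge2$, such that every peer link either stays within a layer or goes from some $\mathcal V_{j-1}$ to $\mathcal V_j$. Layer indices are taken modulo $n$. The *width* $W$ is the largest number of agents in one layer that have a link to the next. Every partition into two nonempty sets is a cyclic layering, and a directed ring has one with $n=N$ and $W=1$.

**Assumption 2** *The network $\mathcal C$ has a cyclic layering with the following properties.*

*i) Given the true hypothesis, the data of different layers are independent.*

*ii) There is a set $\Theta_0$ of $H\ge2$ hypotheses such that the law of the data of each layer other than $\mathcal V_n$ is the same under all $\theta\in\Theta_0$.*

*iii) Each link between layers is accompanied by $\Delta-1$ external links into the same agent, forming a group of $\Delta$ ports. There are no other external links.*

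The last layer may be arbitrarily well informed. Fix a $B$-bit algorithm, a horizon $t$, and an agent $w\in\mathcal V_s$ with $1\le s<n$. We may assume that the decision of $w$ lies in $\Theta_0$. Set

$$\Lambda\triangleq tBW\ln2+\ln H,\qquad\varepsilon_h\triangleq\sqrt{\frac{\Lambda}{2\Delta^h}}.\tag{12}$$

The *stream* of a layer is the list of messages that it sends to the next layer in rounds $1,\ldots,t$. To the stream of layer $s$ we append the decision $\hat{\boldsymbol\theta}_{w,t}$, which the next layer ignores. Each stream takes at most $e^\Lambda$ values.

Number the ports in each group from $1$ to $\Delta$. The ports of layer $j$ with a given number jointly receive one input stream. Hence, layer $j$ acts as a map

$$(z_1,\ldots,z_\Delta)\mapsto\Phi_j(z_1,\ldots,z_\Delta,U_j),\tag{13}$$

where $U_j$ contains its coins and data. The true hypothesis $\boldsymbol\theta^\circ$ is drawn uniformly from $\Theta_0$ and is included in $U_n$. By Assumption 2, the variables $U_1,\ldots,U_n$ are independent. The maps are *causal*: the messages sent in round $i$ depend only on inputs from earlier rounds.

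**The attack.** Consider an infinite tree of replicas, in which every replica of a layer is fed by $\Delta$ replicas of the preceding layer. Each replica has its own independent copy of the relevant $U_j$. In particular, each replica of layer $n$ has its own hypothesis. By causality, all streams in the tree are determined by induction on the round.

Let $Q_j$ be the law of the stream at the root when the root is a replica of layer $j$. The attack on the real network is as follows. For each layer $j$, draw $\sigma_j$ uniformly from $\{1,\ldots,\Delta\}$, and put the peer link at position $\sigma_j$ in every group of that layer. At each other position, play a stream with law $Q_{j-1}$. All these draws are mutually independent and independent of $U_1,\ldots,U_n$.

We first examine what happens when the feedback is cut. We write $\|\cdot\|_{\rm TV}$ for the total variation distance.

**Lemma 2 (Dilution)** *Take $h$ consecutive layers ending at layer $j$, with $1\le h<n$, wired as in the attack. Replace the peer input of the first of them by an independent stream $Z\sim Q_{j-h}$, and let $X$ be the stream of the last. Then $(X,U_j)$ has the same law as at the root of the tree, and*

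$$\big\|\mathrm{law}(Z,X,U_j)-\mathrm{law}(Z)\otimes\mathrm{law}(X,U_j)\big\|_{\rm TV}\le\varepsilon_h.\tag{14}$$

*Proof.* In the tree rooted at layer $j$, each sequence $\sigma$ of $h$ positions leads to one replica at depth $h$. Let $Z_\sigma$ be its stream. These $\Delta^h$ streams are i.i.d. with law $Q_{j-h}$, and they are independent of the variable $U_j$ of the root.

The subtrees hanging off the path $\sigma$ produce independent streams with the laws used in the attack. Hence, given that the positions of the peer links are $\sigma$, the triple $(Z,X,U_j)$ has the law of $(Z_\sigma,X,U_j)$ in the tree. This proves the first claim, and it shows that the two marginals in (14) do not depend on $\sigma$.

Since the $Z_\sigma$ are independent, the mutual informations in the tree satisfy

$$\sum_\sigma I(Z_\sigma;X,U_j)\le I(\{Z_\sigma\};X,U_j)=I(\{Z_\sigma\};X\,|\,U_j)\le\Lambda.\tag{15}$$

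By convexity and Pinsker's inequality, the distance in (14) is at most

$$\Delta^{-h}\sum_\sigma\sqrt{I(Z_\sigma;X,U_j)/2}.$$

Jensen's inequality and (15) bound this by $\varepsilon_h$. $\square$

Lemma 2 does not apply directly to the real network. There, the input of a layer depends on its own past outputs, and the echo test shows that this dependence can be exploited. The proof of the next theorem handles the feedback by cutting the network in *two* places.

**Theorem 2 (Persistence of mind control)** *Let Assumption 2 hold. For every $B$-bit algorithm, every $t\ge1$, and every $w\in\mathcal V_s$ with $1\le s<n$, there exist an assignment of links to ports and fixed message sequences on the external links such that*

$$\boxed{\frac1H\sum_{\theta\in\Theta_0}\mathbb P_\theta\big[\hat{\boldsymbol\theta}_{w,t}=\theta\big]\le\frac1H+\sqrt{\frac{tBW\ln2+\ln H}{2}}\left(\Delta^{-s/2}+\Delta^{-(n-s)/2}\right)}\tag{16}$$

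*Proof.* Run the attack, and let $X$ and $Y$ be the streams of the real layers $s$ and $n$. Let $\omega$ collect the variables $U_j$, the positions, and the external streams of layers $1,\ldots,s$. Let $\omega'$ collect those of layers $s+1,\ldots,n$. Then $\omega$ and $\omega'$ are independent, and composing the maps (13) gives

$$X=\Psi(Y,\omega),\qquad Y=\Psi'(X,\omega').\tag{17}$$

For deterministic input streams, define

$$K(x|y)\triangleq\mathbb P[\Psi(y,\omega)=x],\qquad K'(\theta,y|x)\triangleq\mathbb P[\boldsymbol\theta^\circ=\theta,\ \Psi'(x,\omega')=y].\tag{18}$$

By causality, (17) has exactly one solution for each $(\omega,\omega')$: the messages are determined round by round, and then so is the decision. Therefore, the event $\{X=x,Y=y\}$ coincides with $\{\Psi(y,\omega)=x\}\cap\{\Psi'(x,\omega')=y\}$. By independence, the law of $(\boldsymbol\theta^\circ,X,Y)$ is

$$P(\theta,x,y)=K(x|y)\,K'(\theta,y|x).\tag{19}$$

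Let $\widetilde Q(\theta,y)$ be the joint law of the hypothesis and the stream at the root of the tree rooted at layer $n$. Its marginals are the uniform law and $Q_n$. We compare $P$ with

$$\nu(\theta,x,y)\triangleq Q_s(x)\,\widetilde Q(\theta,y).\tag{20}$$

On the support of $\nu$ we have $P=\alpha\beta\nu$, where

$$\alpha\triangleq\frac{K(x|y)}{Q_s(x)},\qquad\beta\triangleq\frac{K'(\theta,y|x)}{\widetilde Q(\theta,y)}.\tag{21}$$

Lemma 2, applied to layers $1,\ldots,s$, gives

$$\mathbb E_\nu(1-\alpha)_+=\sum_{x,y}Q_n(y)\big(Q_s(x)-K(x|y)\big)_+\le\varepsilon_s.\tag{22}$$

Since $\boldsymbol\theta^\circ$ is part of $U_n$, the same lemma applied to layers $s+1,\ldots,n$ gives

$$\mathbb E_\nu(1-\beta)_+=\sum_{\theta,x,y}Q_s(x)\big(\widetilde Q(\theta,y)-K'(\theta,y|x)\big)_+\le\varepsilon_{n-s}.\tag{23}$$

For all $\alpha,\beta\ge0$ we have $(1-\alpha\beta)_+\le(1-\alpha)_++(1-\beta)_+$. Both $P$ and $\nu$ are probability laws, so

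$$\|P-\nu\|_{\rm TV}=\sum_{\theta,x,y}(\nu-P)_+=\mathbb E_\nu(1-\alpha\beta)_+\le\varepsilon_s+\varepsilon_{n-s}.\tag{24}$$

The decision of $w$ is part of $X$. Under $\nu$ it is independent of the hypothesis, and so it is correct with probability $1/H$. This proves (16) on average over the positions and the external streams. These are independent of the real hypothesis, data and coins, so some fixed realization satisfies (16). $\square$

The senders in Theorem 2 only play back a recording. Alternatively, their streams can be produced by the trees of replicas themselves, truncated below depth $t$. The bound therefore also holds against very large sending networks that run the prescribed programs faithfully, and whose only deception is to draw data from fake hypotheses. This is the kind of deception considered in [6].

The bound is also stable when the first $n-1$ layers are weakly informative. Suppose that, under each $\theta\in\Theta_0$, the KL divergences of their data from some fixed laws add up to at most $\epsilon$ per round. By Pinsker's inequality, (16) then holds with an additional term $\sqrt{t\epsilon/2}$.

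## 3. BIDIRECTIONAL NETWORKS AND DIRECTED RINGS

In this section, $|\Theta|\ge2$, the data are independent across agents, and $f_k=L_k(\cdot|\theta^\circ)$ for an unknown $\theta^\circ$. We assume that every pair of hypotheses is distinguished by some agent of $\mathcal C$.

The *escape time* $T^\star(\Delta,B)$ is the least $t\ge1$ for which some $B$-bit algorithm makes each agent correct at time $t$ with probability at least $3/4$. This guarantee must hold for:

- every true hypothesis;
- every addition of external links that multiplies each in-degree by at most $\Delta$, and every assignment of links to ports;
- all external messages satisfying Assumption 1.

**Theorem 3 (Escape time)** *Let $\Delta\ge2$ and $B\ge1$ be integers.*

*a) Suppose that every peer link has a reverse link, and that some agent has the same likelihood under two hypotheses. There is a constant $c$, depending only on $\mathcal C$ and the likelihoods, such that for $B\le\Delta/\log_2\Delta$:*

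$$\boxed{\frac{\Delta}{45NB}\le T^\star(\Delta,B)\le c\,\frac\Delta B}\tag{25}$$

*b) Suppose that $\mathcal C$ is a directed ring in which all agents but one have uninformative data. There is a constant $c$, depending only on the likelihoods of the informed agent, such that for $B\le\Delta^{N-1}$:*

$$\boxed{\frac{\Delta^{\lfloor N/2\rfloor}}{45B}\le T^\star(\Delta,B)\le c\,(N\log_2\Delta)^3\,\frac{\Delta^{N-1}}B}\tag{26}$$

*Proof. Lower bounds.* Apply Theorem 2 with $H=2$ and $s=\lfloor n/2\rfloor$. A success probability of $3/4$ requires $2\varepsilon_s\ge1/4$, that is, $\Lambda\ge\Delta^s/32$. Since $\Lambda\le2tBW\ln2$ and $64\ln2<45$, we obtain

$$t\ge\frac{\Delta^{\lfloor n/2\rfloor}}{45BW}.\tag{27}$$

For a), let $\mathcal V_1$ consist of the agent that confuses two hypotheses, and let $\mathcal V_2$ be the rest of $\mathcal C$, so that $W\le N$. For b), let each agent be a layer, with the informed agent last.

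*Upper bound in b).* Here $R\le\Delta^{N-1}$, $E=N$ and $F\le N\Delta$. Run only the echo test, with $m=B$ and $b=\lceil\log_2(16N\Delta)\rceil$. By Lemma 1 with $\delta=1/8$, the peer links are identified with probability at least $7/8$ after $O\big((N\log_2\Delta)\Delta^{N-1}/B\big)$ tables.

By (4), each of these tables can be sent in $(J_r+1)b_r=O\big((N\log_2\Delta)^2\big)$ rounds. The informed agent then decides from a constant number of samples, with error probability at most $1/8$. Its decision is relayed along the accepted links in $O(N)$ rounds.

*Upper bound in a).* To avoid logarithmic factors, we replace the echo test by an elimination procedure that uses one-hash Bloom filters [20]. Let $d$ be the largest number of peer links into an agent, so that each agent has at most $\Delta d$ ports. Set

$$\gamma=32N,\qquad J=\lfloor\log_2(\Delta d)\rfloor+1,\qquad c_j=d+\lfloor2^{-j}\Delta d\rfloor.$$

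Initially, all ports are *alive*. In stage $j=0,\ldots,J-1$, each agent broadcasts a fresh uniform number from $\{1,\ldots,\gamma c_j\}$. It then broadcasts, as a vector of $\gamma c_j$ bits, the set of valid numbers just received on its live ports. A live port stays alive if, and only if, the set arriving on it has at most $c_j$ elements and contains the number drawn by the recipient.

Condition on the external messages. By Assumption 1, an external port passes each stage with probability at most $1/\gamma$, independently across stages. After $j$ stages, the expected number of live external ports at an agent is thus at most $\gamma^{-j}\Delta d$. By Markov's inequality, this number exceeds $2^{-j}\Delta d$ with probability at most $(2/\gamma)^j$. The sum of these bounds over the agents and over $j\ge1$ is at most $4N/\gamma=1/8$.

Outside these events, every agent has at most $c_j$ live ports in stage $j$, so its set has the permitted size. If all peer ports are alive at the start of a stage, then the set of each agent contains the numbers of all its peers, because the links are bidirectional. By induction, all peer ports stay alive. Since $2^{-J}\Delta d<1$, no external port is alive at the end. The number of rounds used is at most

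$$\sum_{j<J}2\lceil\gamma c_j/B\rceil=O(\Delta/B+\log_2\Delta)=O(\Delta/B).\tag{28}$$

Finally, for each pair of hypotheses, a designated agent that distinguishes them runs a likelihood-ratio test. A constant number of samples ensures that $\theta^\circ$ wins all its tests with probability at least $7/8$. The outcomes are flooded over the live ports in a constant number of rounds, and each agent selects the hypothesis that won all its tests. $\square$

For fixed $B$ and $\Delta$, (26) shows that $\ln T^\star$ grows linearly with $N$. Rings are also close to the worst case for identifying the peer links. Indeed, if every agent has at most $d_{\max}\ge2$ ports, then $R\le d_{\max}^{N-1}$ on any strongly connected network.

## 4. ILLUSTRATIVE EXAMPLE

Consider two hypotheses and a directed ring of $100$ agents. Agent $100$ has highly informative data, and the other agents have uninformative data. Each agent follows its predecessor and *one* sender. Messages have $64$ bits, the size of one double-precision log-belief ratio.

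Without the senders, the opinion of agent $100$ would reach agent $50$ in $50$ rounds. With them, we apply (16) with $\Delta=2$, $s=50$ and $t=10^9$. For every algorithm, there are a port assignment and a recording under which agent $50$ is correct after one billion rounds with probability below $0.51$, on average over the two hypotheses. Theorem 3 guarantees that this control can eventually be broken, but only on a much longer time scale.

Now let each agent also follow its successor, keeping the same external links. Then $R=3$, $E=200$ and $F=100$. Take $m=1$, $b=15$ and $\delta=0.01$. By Lemma 1, all links are correctly classified after $142$ tables with probability at least $0.99$. Each of these tables has at most $264$ bits, so the test takes at most $710$ rounds of $64$-bit messages.

Under the algorithm of [6], both networks are controlled by the senders forever. When the agents may choose their algorithm, the reverse links shorten the escape by more than six orders of magnitude.
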